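\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,pifont}
\usepackage[ruled,linesnumbered,noend]{algorithm2e}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cirone}{\text{\ding{172}}}
\newcommand{\cirtwo}{\text{\ding{173}}}
\newcommand{\cirthree}{\text{\ding{174}}}

\begin{document}
\title{Federated Learning of Quantized Weights\\ Without an Error Floor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Federated learning via plurality vote (FedVote) trains a network with binary weights using one uplink bit per weight and round. Its convergence theorem assumes i.i.d.\ data, concerns real-valued auxiliary weights, and contains error terms that need not vanish. We give a protocol, FedRunoff, that has the same uplink and gradient budget and no error floor. The guarantee holds on heterogeneous data and applies to the deployed quantized model, whose discrete gradient records the loss that could be saved by changing a single weight. For binary weights, its squared norm is $O(dK^{-2/3})$ after $K$ rounds in dimension $d$. It is also $O(TK^{-1/3})$ in every dimension, where $T$ bounds both the smoothness constant and the sum of the coordinatewise smoothness constants. A lower bound for arbitrary randomized protocols shows that both exponents are optimal. We also show that FedVote and straight-through training cannot drive this quantity to zero.
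\end{abstract}

\section{Introduction}

Networks with binary or ternary weights are cheap to store and to run, which makes them attractive for the devices that take part in federated learning. Yue, Jin, Wong, and Dai~\cite{yue} proposed FedVote to train them. Each of $M$ clients takes $\tau$ gradient steps of size $\eta$ and uploads a stochastic rounding of its weights. The server then tallies these ballots into a real vector $\widetilde\w^{(k)}$. For i.i.d.\ data and an $L$-smooth nonconvex loss $f$, Theorem~1 of~\cite{yue} states that
\begin{equation}\label{eq:source}
\frac1K\sum_{k<K}c_1^2\,\E\|\nabla f(\widetilde\w^{(k)})\|^2
\leqslant O\Big(\frac1{\sqrt K}\Big)+\frac{L}{\eta\tau KM}\sum_{k<K}\sigma_k^2+\mathcal R .
\end{equation}
Here $c_1$ is the least slope of a normalization function, $\sigma_k^2$ is a rounding variance that can be as large as $d$, and $\mathcal R$ is a gradient disagreement term for which no decay is proved.

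Two difficulties remain. First, the rounding term does not vanish. For the prescribed $\eta\propto K^{-1/2}$ and $\sigma_k^2$ of order $d$, it grows like $d\sqrt K/M$. Second, \eqref{eq:source} says nothing about the binary model that is deployed. Compressing updates in place of weights removes the first difficulty, but the result is again a real-valued model.

In this paper, we measure stationarity on the quantization grid itself, by exact differences of the loss between neighboring models. Our contributions are the following.
\begin{enumerate}
\item We present FedRunoff and prove that it converges in this measure, with no floor, on every uniform grid and for arbitrarily heterogeneous clients (Theorem~\ref{thm:upper}). The term $\mathcal R$ disappears. For binary weights, the rounding term becomes $\sum_i\min\{2\Lambda_i,\rho\}^2$, where $\Lambda_i\leqslant L$ is the smoothness along coordinate $i$ and $\rho$ is of order $(M\tau K)^{-1/3}$. On fine grids, the same theorem bounds the ordinary projected gradient at the rate $(M\tau K)^{-1/2}$.
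\item We prove a lower bound for all randomized protocols, even those with unlimited messages (Theorem~\ref{thm:lower}). For binary weights in high dimension and an initial loss gap of at most $L$, it determines the minimax rate up to logarithmic factors.
\item We show that a change of algorithm is necessary. FedVote has a positive floor for every normalization function and learning rate (Remarks~\ref{rem:gradient} and~\ref{rem:floor}).
\end{enumerate}

\section{Related Work}

For real-valued models, compressed updates lead to convergence without a floor~\cite{qsgd,fedpaq}, also on heterogeneous data~\cite{scafcom}. Arjevani et al.~\cite{arjevani} showed that the order $N^{-1/2}$ for the squared gradient after $N$ stochastic queries is optimal in high dimension. Suresh et al.~\cite{suresh} lowered the variance of a tally by correlating the roundings of different clients. These results do not require the output to be quantized.

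For quantized models, Li et al.~\cite{li} bounded the error of stochastic rounding and of BinaryConnect~\cite{bc} up to a term that depends on the grid. Such a term is also present in the analyses of Ashbrock and Powell~\cite{smgd}, Nikdan et al.~\cite{eco}, and Counathe et al.~\cite{quasar}. ProxQuant~\cite{proxquant} and PARQ~\cite{parq} have guarantees for a regularized objective. Chee et al.~\cite{discquant} rounded almost all weights of a trained model while controlling a linearization of the loss. Banerjee et al.~\cite{banerjee} constructed a continuous relaxation that preserves the local minima of Ising objectives.

Our stationarity measure belongs to approximate local search~\cite{orlin}. The closest noisy result we know is due to Song et al.~\cite{song}. Their coordinate ascent for potential games with $d$ binary players makes every single-coordinate gain at most $\gamma$, using $\widetilde O(d/\gamma^3)$ payoff samples. For the sum of squared gains, this gives $\widetilde O(d^{5/3}N^{-2/3})$. We obtain $dN^{-2/3}$ from gradient queries, add a rate that is free of $d$, and prove both optimal up to logarithms.

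Several of our tools are borrowed. The general step below is a stochastically rounded gradient step~\cite{li,smgd} with a threshold, as in~\cite{bop}. Its analysis and the sampling by curvature follow randomized coordinate descent~\cite{nesterov,richtarik}. The runoffs combine the median of means~\cite{nemirovski} with Levin's strategy of spreading work over dyadic scales~\cite{goldreich}. The lower bound uses hidden paths, as in Aldous~\cite{aldous} and Aaronson~\cite{aaronson}, and the rarely informative oracle of~\cite{arjevani}. To our knowledge, the resulting rates are new, as is the nesting of hidden paths that keeps the total curvature bounded.

\section{Preliminaries}

Throughout, $\|\cdot\|$ is the Euclidean norm, $a^+=\max\{a,0\}$, $\e_i$ is the $i$th unit vector, and $\cC=[-1,1]^d$. The letters $c,C,C_0,C_1$ denote positive absolute constants. From here on, $O(\cdot)$ hides only absolute constants, and a tilde hides logarithmic factors.

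\subsection{Federated Learning}
Client $m$ has a loss $f_m:\cC\to\mathbb R$, and the global loss is $f=\frac1M\sum_m f_m$. In one round, each client may evaluate $\tau$ stochastic gradients $\nabla f_m(\w;\xi)$ at points of $\cC$ and upload $d$ bits. As in~\cite{yue}, the downlink is not charged. We write $N=M\tau K$ for the total number of gradients available in $K$ rounds.

\subsection{Quantized Neural Networks}
A deployed model lies in $\mathbb D_n^d$, where $\mathbb D_n=\{-1,-1+s,\dots,1\}$ has $n\geqslant2$ levels and spacing $s=2/(n-1)$. A \emph{move} is a vector $\e\in\{\pm\e_1,\dots,\pm\e_d\}$. It is feasible at $\w\in\mathbb D_n^d$ if $\w+s\e\in\cC$, and its \emph{slope} is then
\[
D_\e f(\w)=\frac{f(\w)-f(\w+s\e)}{s}.
\]
Infeasible moves have slope zero. With $[a]_\e=\min\{a^+,L(1-\langle\w,\e\rangle)\}$, define
\begin{equation}
\cP(\w)=\sum_\e\big[-\langle\nabla f(\w),\e\rangle\big]_\e^2,
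\qquad
\cG(\w)=\sum_\e\big[D_\e f(\w)\big]_\e^2 .
\end{equation}
The first quantity equals $L^2\|\w-\mathrm{proj}_\cC(\w-\nabla f(\w)/L)\|^2$, the usual squared projected gradient~\cite{ghadimi}. It is $\|\nabla f(\w)\|^2$ whenever the gradient step stays in $\cC$. The projection is needed because the gradient of a linear loss never becomes small.

The second quantity is the discrete counterpart of the first. We have $\cG(\w)=0$ exactly when no single move lowers the loss. For binary weights, if $\w^{\oplus i}$ denotes $\w$ with entry $i$ flipped, then
\[
\cG(\w)=\sum_{i=1}^d\min\Big\{\tfrac12\big(f(\w)-f(\w^{\oplus i})\big)^+,\,2L\Big\}^2 .
\]

\section{Proposed FedRunoff Algorithm}

The gradient at a quantized model determines the slope along coordinate $i$ only up to $s\Lambda_i/2$. Moves that clear this margin can be made together, in a \emph{general step}. A move inside the margin is decided in a \emph{runoff}, where the clients integrate the gradient along the corresponding edge. The server interleaves the two at random, as shown in Algorithm~\ref{alg}. The constants $\Delta,L,\Lambda_i,T,G,\sigma$ and the parameters $\epsilon,\rho$ are specified in Section~\ref{sec:analysis}.

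\begin{algorithm}[t]
\caption{FedRunoff}\label{alg}
\DontPrintSemicolon
set $\lambda=\Delta/\epsilon^2$, $S=\lceil\lambda(L+4T)\rceil$, and $\theta_j=2^j\rho$ for $j\geqslant0$\;
draw an agenda of $S$ independent slots; a slot holds a general step with probability $\lambda L/S$, holds the runoff $(\e,j)$ with probability $\lambda\theta_j/(sS)$ for each $\e=\pm\e_i$ and each $j$ with $\theta_j\leqslant s\Lambda_i$, and is otherwise empty\;
redraw the agenda until its polls fit into $K$ rounds\label{line:redraw}\;
\For{$t=0,\dots,S-1$}{
  carry out slot $t$ at $\w^{(t)}$, and broadcast the resulting model $\w^{(t+1)}\in\mathbb D_n^d$\;
}
\Return $\widehat\w=\w^{(t)}$ for a uniformly random $t\in\{0,\dots,S-1\}$\;
\end{algorithm}

\subsection{Local Computation and Transmission}
Clients only answer \emph{polls}. A poll of accuracy $\alpha$ estimates either $\nabla f(\w)$ or the slope of a feasible move $\e=\pm\e_i$. Let $v^2=\sigma^2/(M\tau)$.
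\begin{itemize}
\item For the gradient, let $B=1+\lceil16v^2/\alpha^2\rceil$. During $B$ rounds, client $m$ forms the average $Y_m$ of $B\tau$ stochastic gradients at $\w$.
\item For the slope, let $B=1+\lceil16v^2/\alpha^2+s\Lambda_i/\alpha\rceil$. In round $l=1,\dots,B$, client $m$ draws $\tau$ samples of $-\langle\nabla f_m(\w+\frac{l-1/2}{B}s\e;\xi),\e\rangle$. The average of all these samples is $Y_m$.
\end{itemize}
Let $d'\in\{d,1\}$ be the dimension of $Y_m$. The client projects $Y_m$ onto the ball of radius $R=(G^2+\sigma^2)/\alpha$ about the origin, and truncates each entry toward zero to a multiple of $\alpha/(4\sqrt{d'})$. It sends the result with a fixed-length code, $d'$ bits per round. The server averages the $M$ reports. The duration of a poll is therefore known in advance.

\subsection{Global Model Aggregation and Broadcast}
In a general step, the server polls the gradient with accuracy $\epsilon$ and obtains $\widehat\g$. For $\e=\pm\e_i$ it sets $\widehat a_\e=-\langle\widehat\g,\e\rangle-s\Lambda_i/2$, and it forms
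\begin{equation}\label{eq:general}
\y=\w+\frac1{2L}\sum_\e[\widehat a_\e]_\e\,\e\ \in\ \cC .
\end{equation}
The new model is obtained by rounding the entries of $\y$ to adjacent grid points, independently and without bias.

In the runoff $(\e,j)$, the server polls $D_\e f(\w)$ a total of $4j+1$ times, each with accuracy $\theta_j/4$. An outcome above $\theta_j$ counts as a vote for the move, and the move is made if it wins the majority. A runoff on an infeasible move is skipped.

The probabilities in Algorithm~\ref{alg} sum to at most one, because the admissible thresholds of a move $\pm\e_i$ satisfy $\sum_j\theta_j/s\leqslant2\Lambda_i$.

\section{Analysis of Algorithm}\label{sec:analysis}

\subsection{Assumptions}
\begin{Assumption}[Initial gap]\label{as:gap}
The initial model $\w^{(0)}\in\mathbb D_n^d$ satisfies $f(\w^{(0)})-\min_\cC f\leqslant\Delta$, where $\Delta>0$.
\end{Assumption}
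\begin{Assumption}[Smoothness]\label{as:smooth}
Each $\nabla f_m$ is $L$-Lipschitz on $\cC$, where $L>0$.
\end{Assumption}
\begin{Assumption}[Gradient noise]\label{as:noise}
Every query uses a fresh independent sample $\xi$. The stochastic gradient is unbiased, and $\E\|\nabla f_m(\w;\xi)-\nabla f_m(\w)\|^2\leqslant\sigma^2$.
\end{Assumption}

These correspond to Assumptions 1, 2, and 4 of~\cite{yue}, with the noise measured on the normalized weights. The client losses need not be related to each other.

Two further pieces of notation impose no restriction. Let $G>0$ bound all $\|\nabla f_m\|$ on the compact set $\cC$; it will appear only inside a logarithm. Let $\Lambda_i\in[0,L]$ be a Lipschitz constant of $\partial_if$ along coordinate $i$, and put $T=\sum_i\Lambda_i$. The choice $\Lambda_i=L$ is always valid, but $T$ can be independent of $d$. For example, if $f(\w)=\E\,\ell(\langle\mathbf x,\w\rangle)$ with $|\ell''|\leqslant1$ and $\|\mathbf x\|\leqslant1$, then $\Lambda_i=\E x_i^2$ gives $T\leqslant1$.

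Integration along an edge shows that every feasible move $\e=\pm\e_i$ satisfies
\begin{equation}\label{eq:margin}
|D_\e f(\w)+\langle\nabla f(\w),\e\rangle|\leqslant s\Lambda_i/2 .
\end{equation}
Accordingly, we put $a_\e=-\langle\nabla f(\w),\e\rangle-s\Lambda_i/2$ and $A(\w)=(\sum_\e[a_\e]_\e^2)^{1/2}$. In the next three lemmas, expectations are conditional on the past and $\w'$ is the model after the step. The proofs are in the Appendix.

\begin{Lemma}[Polls]\label{lem:poll}
A poll of accuracy $\alpha$ has mean squared error at most $\alpha^2$. It lasts $O\big(v^2/\alpha^2+\log_2(2+(G+\sigma)/\alpha)\big)$ rounds, and $O(s\Lambda_i/\alpha)$ more if it estimates a slope along coordinate $i$.
\end{Lemma}
\begin{Lemma}[General step]\label{lem:general}
A general step satisfies $\E f(\w')-f(\w)\leqslant-A(\w)^2/(8L)+3\epsilon^2/(4L)$.
\end{Lemma}
\begin{Lemma}[Runoff]\label{lem:runoff}
The runoff $(\e,j)$ satisfies $\E f(\w')-f(\w)\leqslant-s\theta_j\mathbf 1\{D_\e f(\w)\geqslant2\theta_j\}+s\theta_j16^{-j}/64$.
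\end{Lemma}

\subsection{Convergence Analysis}
Define the resolution $\rho$, the set $I$ of coordinates that receive runoffs, and a logarithmic factor $\iota$ by
\begin{equation}\label{eq:rho}
\rho=\max\Big\{\Big(\frac{\Delta\sigma^2}{sM\tau K}\Big)^{1/3},\frac{\Delta}{sK}\Big\},\qquad
I=\{i:s\Lambda_i\geqslant\rho\},\qquad
\iota=\log_2\Big(2+\frac{K(L+G+\sigma)}{\min\{L,\Delta\}}\Big).
\end{equation}

\begin{Theorem}\label{thm:upper}
Under Assumptions~\ref{as:gap} to~\ref{as:noise}, let $n\geqslant2$, let $K,M,\tau\geqslant1$, and put
\begin{equation}\label{eq:bound}
\cB=\sqrt{\frac{L\Delta\sigma^2}{M\tau K}}
+\sum_{i=1}^d\min\{s\Lambda_i,\rho\}^2
+\Big(L+\sum_{i\in I}\Lambda_i\Big)\frac{\Delta\iota^2}{K}.
\end{equation}
FedRunoff with $\epsilon^2=C_0\cB$ uses at most $K$ rounds and returns $\widehat\w\in\mathbb D_n^d$ with
\[
\E\,\cG(\widehat\w)\leqslant C\cB .
\]
If $n=2$ and all $\Lambda_i=L$, the same holds with the general steps omitted and the first term of \eqref{eq:bound} deleted.
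\end{Theorem}

The proof is in Appendix~\ref{app:upper}. We next compare the bound with \eqref{eq:source}.

\begin{Remark}[Binary weights]\label{rem:binary}
Let $n=2$. Taking $\Lambda_i=L$ gives
\begin{equation}\label{eq:rate-d}
\E\,\cG(\widehat\w)=O\big(d\rho^2+dL\Delta\iota^2/K\big),
\end{equation}
whose leading term is $d\,(\Delta\sigma^2/(M\tau K))^{2/3}$. If instead $\rho\leqslant L\leqslant T$, the three terms of \eqref{eq:bound} are at most $\sqrt{2L\rho^3}\leqslant2T\rho$, $2T\rho$, and $4T\rho\iota^2$. Hence, in every dimension,
\begin{equation}\label{eq:rate-T}
\E\,\cG(\widehat\w)=\widetilde O\Big(T\Big(\frac{\Delta\sigma^2}{M\tau K}\Big)^{1/3}+\frac{T\Delta}{K}\Big).
\end{equation}
Here $T$ may be any upper bound on $\sum_i\Lambda_i$ that is at least $L$.
\end{Remark}

\begin{Remark}[The ordinary gradient]\label{rem:gradient}
At most one move per coordinate contributes to $\cP$, so \eqref{eq:margin} gives
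\[
\sqrt{\cP(\w)}\leqslant\sqrt{\cG(\w)}+\frac s2\Big(\sum_i\Lambda_i^2\Big)^{1/2}.
\]
The last term cannot be lowered for any output on the grid, as $f(\w)=\frac12\sum_i\Lambda_i(w_i-1+s/2)^2$ shows. On a grid with $s^2\leqslant\Delta/(2dLK)$ the set $I$ is empty, and
\[
\E\,\cP(\widehat\w)=O\Big(\sqrt{\frac{L\Delta\sigma^2}{M\tau K}}+\frac{L\Delta\iota^2}{K}\Big).
\]
This is the projected form of \eqref{eq:source} without its two error terms, at the rate familiar from real-valued training. On the grid of FedVote tallies, where $n=M+1$, our floor for $\cP$ is at most $dL^2/M^2$. The floor of FedVote can be of order $dL^2/M$. To see this, take $f_m=\frac L2\|\w\|^2$ without noise. Every tally is then a mean of $M$ conditionally i.i.d.\ signs and has second moment at least $1/M$. Clipping the vote probabilities to $[p_{\min},1-p_{\min}]$ leaves at least $(1-2p_{\min})^2/M$.
\end{Remark}

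\begin{Remark}[Earlier methods have a floor in $\cG$]\label{rem:floor}
Let $n=2$. Suppose that, as long as it receives zero gradients, an algorithm only queries points whose $i$th entry lies in a fixed set $\Theta_i$ of at most $q$ values. This holds with $q=2$ for BinaryConnect and for stochastically rounded SGD. It holds with $q=M+2$ for FedVote from a given initial point. Consider the two noiseless losses
\[
f_\pm(\w)=\pm\sum_i\Lambda_i\int_0^{w_i}\mathrm{dist}(t,\Theta_i)\,\mathrm dt .
\]
The algorithm sees only zero gradients on both, so its output has the same law. Since $\int_{-1}^1\mathrm{dist}(t,\Theta_i)\,\mathrm dt\geqslant\int_0^{1/q}(2-2qx)\,\mathrm dx=1/q$, flipping weight $i$ has slope at least $\Lambda_i/(2q)$ for one of the two losses. Thus one of them has $\E\,\cG\geqslant\sum_i\Lambda_i^2/(8q^2)$, however large $K$ is.
\end{Remark}

\begin{Remark}[Byzantine clients]
Suppose that $M'\leqslant M/3$ clients are adversarial and that the others share the loss $f$. Let the server combine reports by the coordinatewise trimmed mean. By~\cite{allouah}, its squared distance from the honest average is at most $\frac{6M'}{M-2M'}(1+\frac{M'}{M-2M'})\leqslant36M'/M$ times the empirical variance of the honest reports. The proof of Lemma~\ref{lem:poll} then gives a root mean squared error of $O(\alpha+v\sqrt{(1+M')/B})$. The remaining proofs use the reports only through that lemma. After rescaling $\alpha$ by a constant, Theorem~\ref{thm:upper} therefore holds with $\sigma^2$ replaced by $(1+M')\sigma^2$.
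\end{Remark}

\subsection{Optimality}
We now allow any randomized protocol with $K$ rounds. In each round, a client may make $\tau$ adaptive queries anywhere in $\cC$ and receive the sample loss together with its gradient. Between rounds, clients and server may exchange messages of unlimited length.

\begin{Theorem}\label{thm:lower}
Let $n=2$, $M\geqslant2$, and $r=16+\lceil4\log_2(M\tau K)\rceil$, and let $\rho$ be as in \eqref{eq:rho}. Suppose that $\rho\leqslant\Delta\leqslant L\leqslant T$ and $d\geqslant2r^2$. There are constants $\Lambda_i\leqslant L$ with $\sum_i\Lambda_i\leqslant T$ such that, for every protocol, some instance with these constants satisfies Assumptions~\ref{as:gap} to~\ref{as:noise}, has $G\leqslant\Delta$, and forces
\[
\E\,\cG(\widehat\w)\geqslant\frac{c}{r^{10}}\min\{T\rho,\ d\rho^2\}.
\]
\end{Theorem}

The proof is in Appendix~\ref{app:lower}.

\begin{Remark}
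For $d\geqslant T/\rho$, the theorem shows that \eqref{eq:rate-T} is the minimax rate, up to logarithms, in all of $T,\Delta,\sigma,M,\tau$, and $K$. For $T=dL$, it matches the leading term of \eqref{eq:rate-d}. When the first term in $\rho$ is the larger one, the hard instance has identical clients, so the i.i.d.\ assumption of~\cite{yue} does not help. In high dimension, reaching $\E\,\cG\leqslant\delta^2$ thus takes $\widetilde\Theta(T^3\Delta\sigma^2/\delta^6)$ stochastic gradients. The corresponding number for real-valued stationarity is $\Theta(L\Delta\sigma^2/\delta^4)$~\cite{arjevani}.
\end{Remark}

\section{Conclusion}
We have shown that, within the budget of FedVote, the deployed quantized model can be driven to local optimality without an error floor and without similarity between clients. For binary weights, we have determined the optimal rate up to logarithms.

The results have limits. The guarantee is local, FedRunoff needs bounds on the problem constants, and its clients keep a running sum during each poll. The lower bound does not cover $n>2$ or $\Delta\gg L$. We have not evaluated the protocol experimentally.

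\appendices
\section{Missing Proofs}

\subsection{Proof of Lemma~\ref{lem:poll}}
The error has four parts, each of root mean square at most $\alpha/4$.
\begin{enumerate}
\item \emph{Quadrature.} We have $D_\e f(\w)=-\int_0^1\langle\nabla f(\w+ts\e),\e\rangle\,\mathrm dt$, and the integrand is $s\Lambda_i$-Lipschitz. The midpoint rule errs by at most $s\Lambda_i/(4B)\leqslant\alpha/4$. This part is absent from a gradient poll.
\item \emph{Projection.} It moves $Y_m$ by $(\|Y_m\|-R)^+\leqslant\|Y_m\|^2/(4R)$. As $\E\|Y_m\|^2\leqslant G^2+\sigma^2$, the mean moves by at most $\alpha/4$.
\item \emph{Sampling.} The variance of $Y_m$ is at most $\sigma^2/(B\tau)$, and a $1$-Lipschitz map does not increase variance. The average over the independent clients has variance at most $v^2/B\leqslant\alpha^2/16$.
\item \emph{Truncation.} It moves each report by at most $\alpha/4$.
\end{enumerate}
A report is described by an integer vector of $\ell_1$ norm at most $d'h$, where $h=\lceil4R/\alpha\rceil$. There are at most $2^{d'}\binom{d'(h+1)}{d'}\leqslant(6(h+1))^{d'}$ such vectors. Transmission therefore takes $\lceil\log_2(6(h+1))\rceil$ rounds, in addition to the $B$ rounds of computation. \hfill$\square$

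\subsection{Proof of Lemma~\ref{lem:general}}
Condition on $\widehat\g$, and write $\widehat A^2=\sum_\e[\widehat a_\e]_\e^2$ and $\zeta=\|\widehat\g-\nabla f(\w)\|$. For each coordinate, at most one of its two moves has $\widehat a_\e>0$, and at most one has $a_\e>0$. Together with $[a]_\e a\geqslant[a]_\e^2$ and the $1$-Lipschitz property of $[\cdot]_\e$, this gives
\begin{equation}\label{eq:two}
\sum_\e[\widehat a_\e]_\e\,a_\e\geqslant\widehat A^2-\widehat A\zeta,\qquad A(\w)\leqslant\widehat A+\zeta .
\end{equation}
Round the entries of $\y$ one at a time. Each rounding has conditional mean zero, so it raises the expected loss by at most $\Lambda_i/2$ times its variance. That variance is at most $s|y_i-w_i|$, because $w_i$ is a grid point. Hence
\begin{align*}
\E f(\w')-f(\w)
&\leqslant f(\y)-f(\w)+\sum_i\frac{s\Lambda_i}2|y_i-w_i|
\overset{\cirone}{\leqslant}-\frac1{2L}\sum_\e[\widehat a_\e]_\e\,a_\e+\frac{\widehat A^2}{8L}\\
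&\overset{\cirtwo}{\leqslant}-\frac{\widehat A^2}{4L}+\frac{\zeta^2}{2L}
\overset{\cirthree}{\leqslant}-\frac{A(\w)^2}{8L}+\frac{3\zeta^2}{4L}.
\end{align*}
Here \cirone\ uses smoothness and \eqref{eq:general}. Step \cirtwo\ uses the first part of \eqref{eq:two} and $\widehat A\zeta\leqslant\widehat A^2/4+\zeta^2$. Step \cirthree\ uses the second part in the form $\widehat A^2\geqslant A(\w)^2/2-\zeta^2$. Finally, $\E\zeta^2\leqslant\epsilon^2$ by Lemma~\ref{lem:poll}. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:runoff}}
Write $D=D_\e f(\w)$ and $\theta=\theta_j$. Making the move changes the loss by exactly $-sD$. Suppose that each poll casts a given vote with conditional probability at most $p\leqslant1/16$. That vote then wins the majority with probability at most
\[
\binom{4j+1}{2j+1}p^{2j+1}\leqslant p\,(4p)^{2j}\leqslant p\,16^{-j}.
\]
If $D\geqslant2\theta$, Chebyshev's inequality gives $p=1/16$ for a vote against the move. The expected decrease is then at least $\frac{15}{16}sD\geqslant s\theta$. If $0\leqslant D<2\theta$, the loss cannot increase. If $D<0$, a vote for the move has $p=\theta^2/(16(\theta+|D|)^2)$. The expected increase is then at most $s|D|p\,16^{-j}\leqslant s\theta16^{-j}/64$. \hfill$\square$

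\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
We first analyze the algorithm without line~\ref{line:redraw}, so that the slots are independent. Put
\[
W=\sum_i\min\{s\Lambda_i,\rho\}^2\geqslant|I|\rho^2,\qquad
Q(\w)=\sum_{(\e,j)}\theta_j^2\,\mathbf 1\{D_\e f(\w)\geqslant2\theta_j\},
\]
where $(\e,j)$ ranges over the runoffs that can appear in the agenda.

\emph{Splitting the measure.} For $\e=\pm\e_i$, let $b_\e=\min\{(D_\e f(\w))^+,s\Lambda_i\}$. For a feasible move, \eqref{eq:margin} gives $D_\e f(\w)-s\Lambda_i\leqslant a_\e$. Hence $[D_\e f(\w)]_\e\leqslant[a_\e]_\e+b_\e$ for all moves.

If $b_\e<2\rho$, then $b_\e^2\leqslant4\min\{s\Lambda_i,\rho\}^2$. Otherwise $2\theta_j\leqslant b_\e<4\theta_j$ for some $j\geqslant0$. The pair $(\e,j)$ then contributes $\theta_j^2\geqslant b_\e^2/16$ to $Q(\w)$. As each coordinate has two moves,
\begin{equation}\label{eq:split}
\sum_\e b_\e^2\leqslant16Q(\w)+8W,\qquad
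\cG(\w)\leqslant2A(\w)^2+32Q(\w)+16W .
\end{equation}

\emph{Descent.} Average Lemmas~\ref{lem:general} and~\ref{lem:runoff} over the content of slot $t$. Since $\sum_{(\e,j)}\theta_j^216^{-j}/64\leqslant|I|\rho^2/24$, we obtain
\[
\frac S\lambda\,\E\big[f(\w^{(t+1)})-f(\w^{(t)})\,\big|\,\w^{(t)}\big]
\leqslant-\frac{A(\w^{(t)})^2}8-Q(\w^{(t)})+\frac{3\epsilon^2}4+\frac W{24}.
\]
Summing over $t$, and using Assumption~\ref{as:gap} and \eqref{eq:split}, gives
\begin{equation}\label{eq:free}
\frac1S\sum_{t<S}\E\,\cG(\w^{(t)})
\leqslant32\Big(\frac\Delta\lambda+\frac{3\epsilon^2}4+\frac W{24}\Big)+16W
\leqslant56\epsilon^2+18W .
\end{equation}

\emph{Length of the agenda.} Take $C_0\geqslant1$. Then $\epsilon\geqslant\sqrt{L\Delta/K}$ and $\theta_j\geqslant\Delta/(2K)$, so every logarithm in Lemma~\ref{lem:poll} is $O(\iota)$. Every admissible $j$ satisfies $2^j\leqslant s\Lambda_i/\rho\leqslant4LK/\Delta$, so $j=O(\iota)$.

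The general steps contribute $O(\lambda L(v^2/\epsilon^2+\iota))$ rounds to the expected length. The runoffs of a move along coordinate $i\in I$ contribute
\[
O\Big(\lambda\sum_j\frac{\theta_j}{s}(4j+1)\Big(\frac{v^2}{\theta_j^2}+\frac{s\Lambda_i}{\theta_j}+\iota\Big)\Big)
=O\Big(\lambda\Big(\frac{v^2}{s\rho}+\Lambda_i\iota^2\Big)\Big).
\]
By \eqref{eq:rho}, $\Delta v^2/(s\rho)\leqslant K\rho^2$. The expected length is therefore at most
\[
C_1\Big(\frac{L\Delta v^2}{\epsilon^4}+\frac{KW+(L+\sum_{i\in I}\Lambda_i)\Delta\iota^2}{\epsilon^2}\Big)
\leqslant C_1K\Big(\frac1{C_0^2}+\frac1{C_0}\Big)\leqslant\frac K2
\]
for a sufficiently large $C_0$. By Markov's inequality, the agenda fits into $K$ rounds with probability at least $1/2$. Line~\ref{line:redraw} conditions on this event. As $\cG\geqslant0$, this at most doubles the bound \eqref{eq:free}, which proves the first claim.

If $n=2$ and all $\Lambda_i=L$, then $\cG(\w)=\sum_\e b_\e^2$. The first inequality in \eqref{eq:split} suffices, and the argument goes through without general steps. The term $L\Delta v^2/\epsilon^4$ then disappears from the expected length, which proves the second claim. \hfill$\square$

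\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
We hide a long list of random keys that must be found in order. Every model that does not hold the last key will have a large $\cG$. A single chain of keys would require large curvature in every coordinate. We therefore nest the chains, so that deep variations of the loss involve only a few coordinates.

\subsubsection{Parameters}
The choice of $r$ gives $2^r\geqslant256r^2N^2$. Let $u$ be the least even integer with $2^u\geqslant r^2\Delta/\rho$. Since $1\leqslant\Delta/\rho\leqslant2K$, we have
\[
2^u\leqslant4r^2\Delta/\rho\leqslant8r^2N,\qquad 2\leqslant u\leqslant r .
\]
Let $J$ be the least integer with $2^{J+1}-2\geqslant u$, so that $2^J\leqslant u$. Put
\[
g=\frac{2^{-u}\Delta}{256r^2},\qquad
u_j=\min\{2^j-2,u\},\qquad g_j=2^{u_j}g\qquad(1\leqslant j\leqslant J+1).
\]
The $u_j$ are even and satisfy $u_j+2\leqslant u_{j+1}\leqslant2u_j+2$. Hence $\mu_j=g_{j+1}/(4g_j)$ is a positive integer for $j\leqslant J$, and
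\begin{equation}\label{eq:params}
\nu:=\prod_{j=1}^J\mu_j=\frac{2^u}{4^J}\geqslant\frac\Delta\rho,\qquad
g_{J+1}=\frac{\Delta}{256r^2},\qquad
\frac{\rho}{1024r^4}\leqslant g\leqslant\frac{\rho}{256r^4}.
\end{equation}
Finally, put
\[
b=\Big\lfloor\min\Big\{\frac{T}{512r^3g},\frac{d}{2r^2}\Big\}\Big\rfloor,\qquad b_j=\lceil b\,4^{-u_j}\rceil .
\]
We have $b\geqslant1$, because $d\geqslant2r^2$ and $T/(512r^3g)\geqslant2^u/(2r)\geqslant1$.

There are $J$ \emph{tiers}. Tier $j$ has two registers, numbered $0$ and $1$, of $r$ bits each. Every bit of tier $j$ is the parity of its own block of $b_j$ binary weights. This uses at most $2rJb\leqslant d$ weights, and the loss ignores the others.

\subsubsection{The loss on binary models}
A \emph{maze} of tier $j$ has keys $\kappa_1,\dots,\kappa_{\mu_j}\in\{0,1\}^r$. If $j\geqslant2$, it also has children numbered $0,\dots,\mu_j-1$, each a maze of tier $j-1$. There is one root maze, of tier $J$. All keys are independent and uniform. There are $\nu$ keys of tier $1$, and at most $\nu$ of every other tier.

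A binary model \emph{matches} the key $\kappa_t$ of a tier-$j$ maze if its tier-$j$ register number $t\bmod2$ equals $\kappa_t$. Its \emph{position} in that maze is the largest matched index, or $0$ if there is none. The maze is \emph{solved} if the position is $\mu_j$. The root is always \emph{active}. If an active maze of tier at least $2$ is unsolved and has position $t$, then its child $t$ is active. No other maze is active.

Suppose that tier $j$ has an active unsolved maze, with position $t$. Define its height $h_j=2rg_j(\mu_j-t)$ and its hint
\[
\chi_j=\begin{cases}
g_j\,\mathrm{dist}_{\mathrm H}\big(\text{register }(t+1)\bmod 2,\ \kappa_{t+1}\big),&\text{if $j=1$ or child $t$ is solved},\\
rg_j,&\text{otherwise},
\end{cases}
\]
where $\mathrm{dist}_{\mathrm H}$ is the Hamming distance. For all other $j$, including $j=0$ and $j=J+1$, put $h_j=\chi_j=0$. The loss of the model is $\phi=\sum_j(h_j+\chi_j)$.

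We have $h_j\leqslant rg_{j+1}/2$, $\chi_j\leqslant rg_j$, and $g_{j+1}\geqslant4g_j$. By induction,
\begin{equation}\label{eq:depth}
0\leqslant\sum_{l\leqslant j}(h_l+\chi_l)\leqslant rg_{j+1}\qquad(0\leqslant j\leqslant J).
\end{equation}

Suppose that the root is unsolved. Let $j$ be the lowest tier with an active unsolved maze, and let $t$ be its position. Then $\chi_j$ is given by the first case, and $\chi_j\geqslant g_j$ because $\kappa_{t+1}$ is not matched. Flip a bit of register $(t+1)\bmod2$ that disagrees with $\kappa_{t+1}$.

The position cannot decrease, since the other register is untouched. Among the higher tiers only $\chi_{j+1}$ can change, and it was at its maximum. There are two cases.
\begin{itemize}
\item If the position remains $t$, then $\chi_j$ drops by $g_j$, and the lower tiers still contribute zero.
\item If the position rises, then $h_j$ drops by at least $2rg_j$. By \eqref{eq:depth}, $\chi_j$ and the lower tiers together go from at least $g_j$ to at most $2rg_j$.
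\end{itemize}
In both cases $\phi$ drops by at least $g_j$. Each of $b_j$ different weights performs this flip, and $g_j\leqslant L$. Hence
\begin{equation}\label{eq:unsolved}
\text{root unsolved}\quad\Longrightarrow\quad\cG\geqslant\min_j\frac{b_jg_j^2}4\geqslant\frac{bg^2}4 .
\end{equation}

\subsubsection{Smooth extension}
For $0\leqslant j\leqslant J$, let $\phi_j=h_j+\chi_{j+1}$. Then $\phi=\sum_j\phi_j$ and $0\leqslant\phi_j\leqslant\frac32rg_{j+1}$. Moreover, $\phi_j$ depends only on the subvector $\w_{[j]}$ of weights in tiers $\max\{j,1\},\dots,J$. With $\psi(\y)=((1-\|\y\|^2)^+)^2$, define on $\cC$
\begin{equation}\label{eq:extension}
f(\w)=\sum_{j=0}^J\ \sum_{\z}\phi_j(\z)\,\psi(\w_{[j]}-\z),
\end{equation}
where $\z$ runs over the sign vectors of the appropriate length.

We have $\|\nabla\psi\|\leqslant2$, and $\nabla\psi$ is $8$-Lipschitz. For each $j$, the translates of $\psi$ are nonzero on disjoint open balls. Thus $f=\phi$ on binary models, and $0\leqslant f\leqslant rg_{J+1}\leqslant\Delta$. The value and gradient of $f$ at $\w$ depend only on $\w$ and on the numbers $\phi_j(\operatorname{sign}\w)$.

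Note that $\sum_{l\leqslant j}3rg_{l+1}\leqslant4rg_{j+1}$. It follows that $f$ is $32rg_{J+1}$-smooth and has gradient norm at most $8rg_{J+1}$. Both numbers are at most $\Delta\leqslant L$. These bounds still hold if the values of $\phi_0$ are multiplied by factors in $[0,3]$.

A weight of tier $j$ occurs only in the terms $l\leqslant j$, so we may take $\Lambda_i=32rg_{j+1}$ for it. Unused weights have $\Lambda_i=0$. Using $b_j\leqslant b4^{-u_j}+1$ and $g_{j+1}\leqslant4\cdot4^{u_j}g$, we obtain
\[
\sum_i\Lambda_i=64r^2\sum_{j=1}^Jb_jg_{j+1}\leqslant64r^2(4Jbg+2g_{J+1})\leqslant\frac T2+\frac\Delta2\leqslant T .
\]

\subsubsection{Keys are exposed in order}
List the keys of a maze recursively: the list of child $0$, then $\kappa_1$, the list of child $1$, then $\kappa_2$, and so on. Apply this to the root, whose last key ends the list. Let $\Pi_l$ be the prefix that stops just before the $(l+1)$st key of tier $1$. For $l\geqslant\nu$, let $\Pi_l$ be the whole list.

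The heights depend on the keys only through which of them are matched. A hint makes further use of a key only if that key is the first in the list or the model matches its predecessor. Indeed:
\begin{itemize}
\item At a tier $j\geqslant2$, the predecessor of $\kappa_{t+1}$ is the last key of child $t$, and that child is solved.
\item At tier $1$, the predecessor is the key at the current position of the lowest active maze with a nonzero position. If there is no such maze, the key is the first in the list.
\end{itemize}
Call a model \emph{$l$-regular} if it matches no key outside $\Pi_l$. At an $l$-regular model, $\phi_1,\dots,\phi_J$ are therefore determined by $\Pi_l$. The value $\phi_0=\chi_1$ may use, in addition, the $(l+1)$st key of tier $1$, and no other key.

A model chosen independently of the keys outside $\Pi_l$ fails to be $l$-regular with probability at most $J\nu2^{-r}\leqslant2^{u-r}$.

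\subsubsection{The clients}
In each of the two cases below, we define the clients and assign an index $l$ to every query and to the output. We then consider a \emph{simulated run}, in which a query with index $l$ is answered as if it matched no key outside $\Pi_l$. We check that, in this run, each query and the output depend on the keys only through their own $\Pi_l$.

\emph{Case 1: $\rho=(\Delta\sigma^2/(2N))^{1/3}$.} All clients have the loss $f$. The sample loss is \eqref{eq:extension} with $\phi_0$ multiplied by $\xi/p$, where $\xi$ is Bernoulli with mean $p=\min\{1,4r^2g^2/\sigma^2\}$. Its gradient is unbiased and has variance at most $4r^2g^2(1-p)/p\leqslant\sigma^2$.

Order the $N$ queries consistently with time, and place the output last. The index of each is the number of earlier queries with $\xi=1$. A simulated answer with index $l$ is determined by $\Pi_l$ if $\xi=0$, and by $\Pi_{l+1}$ if $\xi=1$. Conditionally on the variables $\xi$, the required dependence follows by induction. By \eqref{eq:params},
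\[
Np\leqslant\frac{2r^2g^2\Delta}{\rho^3}\leqslant\frac{\Delta}{4\rho}\leqslant\frac\nu4 .
\]
By Markov's inequality, the output has index less than $\nu$ with probability at least $3/4$.

\emph{Case 2: $\rho=\Delta/(2K)$.} The oracle is exact. Split the clients into two groups, of sizes $\lfloor M/2\rfloor$ and $\lceil M/2\rceil$, and let the groups own the tier-$1$ keys alternately. A client in a group of size $M_0$ has the loss \eqref{eq:extension} with $\phi_0$ modified as follows. It is multiplied by $M/M_0\leqslant3$ where the hint points to a key of that group, and by $0$ elsewhere. The client losses are $L$-smooth and average to $f$.

In round $l=1,\dots,K$, give index $l$ to the queries of the group that owns the $l$th tier-$1$ key. Give index $l-1$ to the queries of the other group. In either group, the next tier-$1$ key after the assigned prefix is absent from the client's loss. Its simulated answers are therefore determined by that prefix. By induction, all messages after round $l$ depend on the keys only through $\Pi_l$. The output has index $K$, and $K<2K\leqslant\nu$ by \eqref{eq:params}.

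\subsubsection{Conclusion}
In both cases, a union bound shows that the sign vectors of all queries, and the output, are regular for their indices in the simulated run, except with probability
\[
(N+1)2^{u-r}\leqslant16r^2N^22^{-r}\leqslant1/16 .
\]
On this event, the true and simulated runs coincide. If in addition the output has index less than $\nu$, it does not match the last key, and the root is unsolved. This happens with probability at least $1/2$. By \eqref{eq:unsolved} and \eqref{eq:params},
\[
\E\,\cG(\widehat\w)\geqslant\frac{bg^2}8
\geqslant\frac1{16}\min\Big\{\frac{Tg}{512r^3},\frac{dg^2}{2r^2}\Big\}
\geqslant\frac{c}{r^{10}}\min\{T\rho,d\rho^2\}.
\]
The expectation includes the random keys, so the bound also holds for some fixed choice of them. \hfill$\square$

\end{document}
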